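## ON THE NUMBER OF SQUARE ROOTS NEEDED IN A NONDIFFERENTIABLE PROGRAM

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper asks how many square roots are needed to rewrite an objective $f(x)+\sum_{j=1}^p(x^TB_jx)^{1/2}$ exactly, when extra variables and convex polynomial constraints may be used freely. Let $\kappa$ be the largest number of the roots that vanish at one feasible point. Suppose that the feasible set is compact, convex and semialgebraic, that $f$ is a convex polynomial or Nash function, and that the differentiable part of the objective has a positive definite Hessian at each feasible point. Then $\kappa+1$ roots suffice, however large $p$ is. One suffices if the roots vanish one at a time and at finitely many points. Under a rank condition at a relative interior point where $\kappa$ roots vanish, $\kappa$ are necessary. For every $\kappa$ there are programs that need $\kappa+1$.

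### 1. Introduction

Objectives containing square roots of positive semidefinite quadratic forms arise in Sinha's treatment of stochastic linear programming [13], and optimality conditions for them were given by Mond [9]. Craven, Mond and Parida [3] studied the existence of solutions of

$$(P):\quad \text{Minimize } F(x)=f(x)+\sum_{j=1}^p (x^TB_jx)^{1/2}\quad\text{subject to } x\in X,$$

where $X=\{x: x\ge0,\ g(x)\ge0\}$ and each $B_j$ is symmetric positive semidefinite. Their stationary-point problem carries an extra unknown vector for each index in

$$K(x)=\{j: B_jx=0\},$$

and they point out that it is not an ordinary complementarity problem, as it would be for $p=0$.

It is natural to ask how much of this difference comes from the way the problem is written. Bounding each root by a new variable only moves it into the constraints, and squaring such a constraint destroys its concavity. Some less obvious use of new variables might nevertheless remove roots. Consider therefore

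$$(R):\quad \text{Minimize } \tilde F(x,y)=\tilde f(x,y)+\sum_{c=1}^{\tilde p}\big[(x,y)^T\tilde B_c(x,y)\big]^{1/2}\quad\text{subject to } y\ge0,\ \tilde g(x,y)\ge0.$$

Here the $\tilde B_c$ are positive semidefinite, and $\tilde f$ and the finitely many $-\tilde g_i$ are polynomials that are convex on the whole space. Call (R) a *reformulation* of (P) if, for every $x\in X$, the minimum over $y$ is attained and equals $F(x)$. Call it *quadratic* if $\tilde f$ is linear and each $\tilde g_i$ has degree at most two. The *rank* of a root is the rank of its matrix.

Let $p^*$ be the least value of $\tilde p$ in any reformulation, and let

$$\kappa=\max_{x\in X}|K(x)|.$$

For compact, convex, semialgebraic $X$, we show that $p^*\le\kappa+1$ under an algebraicity and curvature hypothesis (Condition 1). Under a rank hypothesis (Condition 2) at a point where $\kappa$ is attained, $p^*\ge\kappa$. A further test, for polynomial $f$, raises this lower bound to $\kappa+1$. In particular, a single term $(z_1^2+z_2^2)^{1/2}$ can replace any number of roots that do not vanish on $X$, provided that Condition 1 holds. We also show that a sum of distances to any number of non-collinear points needs exactly one root on such a set $X$.

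### 2. Preliminaries

Throughout, $X$ is compact, convex and semialgebraic, with more than one point, and $f$ is differentiable. The affine hull of $X$ is identified with $\mathbb R^k$. Interiors, neighbourhoods and derivatives refer to this space. Thus

$$r_j(x)\equiv(x^TB_jx)^{1/2}=\|A_j(x)\|,$$

where $A_j:\mathbb R^k\to\mathbb R^l$ is affine with linear part $A_j'$, and $l\ge1$ bounds the ranks of the $B_j$. Write $r=(r_1,\dots,r_p)$. A *Nash function* is an analytic function with semialgebraic graph; polynomials are examples.

The upper and lower bounds use the following conditions, respectively.

**CONDITION 1.** *The function $f$ is convex and Nash on an open convex neighbourhood of $X$. For every $x\in X$, the Hessian of $f+\sum_{j\notin K(x)}r_j$ is positive definite at $x$.*

**CONDITION 2.** *The point $\bar x$ is interior to $X$. The maps $A_j'$, $j\in K(\bar x)$, have rank at least two, and their row spaces are linearly independent.*

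A point of a real algebraic set $V$ is *nonsingular* if, near that point, $V$ is cut out by polynomials that vanish on $V$ and have independent gradients. Besides standard facts on semialgebraic sets [2], we use two theorems.

**(AM)** (Artin and Mazur; see [2, Theorem 8.4.4].) Let finitely many Nash functions be given on a connected open semialgebraic set $O$. There is a Nash diffeomorphism of $O$ onto an open subset of a nonsingular real algebraic set, with a coordinate projection as its inverse, under which these functions become polynomials.

**(SOS)** (Scheiderer [11], Marshall [8, Theorem 9.5.3].) Let $V$ be an algebraic subset of a sphere. Let the polynomial $h$ be nonnegative on $V$ with a single zero, at which $V$ is nonsingular and $h|_V$ has a positive definite Hessian. Then $h$ agrees on $V$ with a sum of squares of polynomials.

We also need two elementary facts.

**(KT)** Let a nonempty set be defined by finitely many concave polynomial inequalities. An inequality that is tight at a relative interior point is tight on the whole set, and hence on its affine hull. Within that hull the remaining inequalities satisfy Slater's condition. So Kuhn–Tucker multipliers exist there, and normal cones are generated by the negated gradients of the active constraints.

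**(L)** A convex polynomial that is affine on a segment is affine, with the same slope, on every parallel line. Indeed, it is affine on the line containing the segment, and [10, Corollary 8.6.1] applies after a linear function is subtracted.

For each $x\in X$ fix unit vectors $\omega_j(x)$ with $A_j(x)=r_j(x)\omega_j(x)$. For any function $u$ on $X$, write $\Delta u=u(x)-u(a)$, a function of $(a,x)\in X\times X$. Put

$$\gamma(a)=\nabla f(a)+\sum_jA_j'^T\omega_j(a),\qquad D_f(a,x)=f(x)-f(a)-\nabla f(a)^T(x-a).$$

Then

$$D(a,x)\equiv F(x)-F(a)-\gamma(a)^T(x-a)=D_f(a,x)+\tfrac12\sum_j r_j(x)\|\Delta\omega_j\|^2. \tag{2.1}$$

Let $\mathcal C$ be the cone of finite sums of terms

$$\lambda(a)(\Delta u)^2\quad\text{and}\quad\lambda(a)\nu(x),\qquad \lambda\ge0,\ \nu\ge0 .$$

A *root term of rank $n$* is a function $t(x)\|\Delta w\|^2$, where $t\ge0$ and $w:X\to\mathbb R^n$ has constant nonzero length. No regularity is required of $\lambda,\nu,u,t$ or $w$. The essential distinction is that a square in $\mathcal C$ is weighted by a function of $a$, while a root term is weighted by a function of $x$.

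The first lemma is an instance of the factorization principle of Yannakakis [14] and of Gouveia, Parrilo and Thomas [6].

**LEMMA 1.** *If $D$ is the sum of $\tilde p$ root terms and an element of $\mathcal C$, then (P) has a quadratic reformulation with $\tilde p$ roots of the same ranks.*

**PROOF.** A root term with $\|w\|=\beta$ equals $\|z(x)\|-\beta^{-1}w(a)^Tz(x)$, where $z=2\beta tw$. The hypothesis therefore gives an identity

$$\phi+\sum_c e_c(a)^Tz_c-F(a)-\gamma(a)^T(x-a)=\sum_i\lambda_i(a)\big[q_i-2u_i(a)u_i+u_i(a)^2\big]+\sum_i\lambda_i'(a)\nu_i. \tag{2.2}$$

Here $\|e_c(a)\|=1$, $\phi=F-\sum_c\|z_c\|$ and $q_i=u_i^2$, and functions without an argument are evaluated at $x$. For fixed $a$, (2.2) is an affine relation among the components of $\Xi(x)=(x,\phi,z,u,q,\nu)$. It therefore holds on the affine hull $H$ of $\Xi(X)$.

Now regard the components as variables, and minimize $\phi+\sum_c\|z_c\|$ on $H$ subject to $q_i\ge u_i^2$ and $\nu_i\ge0$. At a feasible point with first component $x\in X$, (2.2) with $a=x$ shows that the objective is at least $F(x)$. Equality holds at $\Xi(x)$. Writing equations as pairs of inequalities, and new variables as differences of nonnegative ones, gives the form (R).

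**LEMMA 2.** **(a)** *For any real function $u$, with $u_\pm=\max(\pm u,0)$, we have $(\Delta u)^2-(\Delta u_+)^2\in\mathcal C$.*

**(b)** *If $\Lambda(a)$ stays in a compact set of positive definite matrices, then $(\Delta U)^T\Lambda(a)\Delta U\in\mathcal C$ for any vector function $U$.*

**(c)** *Let $X_1,X_2\subset X$ be a positive distance apart. There is a constant $C$ such that $C\|x-a\|^2+\alpha(a)^T\beta(x)\in\mathcal C$ for all maps $\alpha,\beta$ into the unit ball of $\mathbb R^l$ that vanish outside $X_1$ and $X_2$, respectively.*

**PROOF.** (a) follows from

$$(\Delta u)^2=(\Delta u_+)^2+(\Delta u_-)^2+2u_+(a)u_-(x)+2u_-(a)u_+(x). \tag{2.3}$$

(b) The compact set lies in a polytope with positive definite vertices, and each vertex is a finite sum of matrices $ee^T$.

(c) Let $\chi_1,\chi_2$ be the indicator functions of the two sets. Suppose first that some affine $u$ satisfies $u\le-1$ on $X_1$ and $u\ge1$ on $X_2$. Then

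$$u_-(a)u_+(x)-\chi_1(a)\chi_2(x)=(u_--\chi_1)(a)\,u_+(x)+\chi_1(a)\,(u_+-\chi_2)(x)\in\mathcal C.$$

By (2.3), $C'\|x-a\|^2-\chi_1(a)\chi_2(x)\in\mathcal C$ for large $C'$. The same conclusion holds in general: partition both sets into finitely many pieces of small diameter, and sum over pairs of pieces. Finally, for each component $i$,

$$\chi_1(a)\chi_2(x)+\alpha_i(a)\beta_i(x)=\tfrac12\sum_{\pm}(\chi_1\pm\alpha_i)(a)\,(\chi_2\pm\beta_i)(x)\in\mathcal C.$$

So $C=lC'$ will do.

### 3. Main results

We begin with a situation in which no root is needed.

**LEMMA 3.** *Let $V$ be an algebraic subset of a sphere centred at the origin, and let $\mu>0$. Let $\mathcal A$ be a compact set of pairs $(b,h)$, where $b$ is a nonsingular point of $V$ and $h$ is a polynomial of degree at most $d_0$, such that*

$$h(b)=0,\qquad h(v)\ge\mu\|v-b\|^2\quad(v\in V).$$

*Then there are finitely many polynomials $u_i$ such that, for every $(b,h)\in\mathcal A$, $h$ agrees on $V$ with a nonnegative combination of the $(u_i(v)-u_i(b))^2$.*

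**PROOF.** By compactness it suffices to treat pairs near a given $(b_0,h_0)$. By (SOS),

$$h_0=\tfrac12\mu\|v-b_0\|^2+\sum_i\sigma_i^2\quad\text{on }V,$$

and necessarily $\sigma_i(b_0)=0$. Choose local equations for $V$ at $b_0$, as in the definition of a nonsingular point. Let $d$ exceed $d_0$ and the degrees of these equations and of the $\sigma_i$. Let $U(v)$ list the monomials of degrees $1,\dots,d$, and put

$$Q_{\Lambda,b}(v)=(U(v)-U(b))^T\Lambda\,(U(v)-U(b)).$$

The polynomial $(1+\|v\|^2)^{d-1}$ is constant on $V$. It is also a positive combination of the squares of all monomials $v^\alpha$ with $|\alpha|<d$. Hence $\|v-b_0\|^2$ agrees on $V$ with a positive combination of the squares of all products $v^\alpha(v-b_0)_i$ with $|\alpha|<d$. These products span the polynomials of degree at most $d$ that vanish at $b_0$. Therefore $h_0=Q_{\Lambda_0,b_0}$ on $V$, with $\Lambda_0$ positive definite.

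For $(b,h)\in\mathcal A$ near $(b_0,h_0)$, the polynomial

$$e=(h-Q_{\Lambda_0,b})-(h_0-Q_{\Lambda_0,b_0})$$

has small coefficients and degree at most $2d$. On $V$ it equals $h-Q_{\Lambda_0,b}$, so $e(b)=0$ and $\nabla e(b)$ is normal to $V$. After subtracting a small linear combination of the local equations, we may assume $\nabla e(b)=0$.

The expansion of $e$ in powers of $v-b$ now has only terms of degrees $2,\dots,2d$. Each is a product of two terms of degrees between $1$ and $d$. Thus $e=Q_{E,b}$ with $E$ symmetric and small, and $h=Q_{\Lambda_0+E,b}$ on $V$. The argument of Lemma 2(b) completes the proof.

Lemma 3 requires positivity on the whole of $V$, whereas convexity will supply it only on part of $V$. The next lemma repairs this with one root term, whose weight is made negative on the unwanted part. In this lemma $X$ may be any set.

**LEMMA 4.** *Let $s:X\to\mathbb R^N$ have compact, connected, semialgebraic image $S$, contained in an open semialgebraic set $O$. Let $h_a$, $a\in X$, be a bounded family in a finite-dimensional space of Nash functions on $O$. Suppose that, for some $\mu>0$,*

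$$h_a(s(a))=0,\qquad h_a(v)\ge\mu\|v-s(a)\|^2\quad(v\in O). \tag{3.1}$$

*Let $t$ be Nash on $O$ and nonnegative on $S$, with at most finitely many zeros in $S$. Then there exist $\varepsilon>0$, a function $\xi$ on $X$ with $\xi^2\le t\circ s$, and a map $w:X\to\mathbb R^2$ of constant nonzero length, such that*

$$h_a(s(x))-\big[t(s(x))-\xi(x)^2\big]\|\Delta w\|^2-\varepsilon(\Delta\xi)^2\in\mathcal C. \tag{3.2}$$

**PROOF.** We may take $O$ connected. By (AM), identify it with an open subset of a nonsingular algebraic set $V_0$ on which $t$ and a basis of the given space are polynomials. Shrink $O$ to a relatively compact neighbourhood of $S$. Then lift it to the half $v_0>0$ of

$$V=\{(v',v_0): v'\in V_0,\ \|v'\|^2+v_0^2=R^2\},$$

with $R$ large. Now $O$ is an open set of nonsingular points of $V$, and the $h_a$ form a bounded family of polynomials of bounded degree. The identification is bi-Lipschitz, so (3.1) persists with a smaller $\mu$.

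Choose $O_1$ open in $V$, with $S\subset O_1$ and $\overline{O_1}\subset O$. Let $\pi(v)$ be the product of $\|v-b\|^2$ over the zeros $b$ of $t$ in $S$, an empty product being $1$. Łojasiewicz's inequality [2, Corollary 2.6.7] gives $\pi^{2n}\le Ct$ on $S$ for some $n$ and $C$. Also $\pi$ is bounded away from zero on $V\setminus O_1$. By the Weierstrass theorem there is a polynomial $P$ with $CP^2\le1$ on $S$ that is as large as we please on $V\setminus O_1$. With $\xi=\pi^nP$, we can thus arrange that

$$\tau\equiv t-\xi^2\ge0\ \text{ on }S,\qquad \tau\le-1\ \text{ on }V\setminus O_1.$$

Fix $M>0$ with $h_a+M\ge1$ on $V$ for all $a$. Take a smooth function on the ambient space that equals $0$ on $\overline{O_1}$ and $1$ on $V\setminus O$. Approximate it by a polynomial $\theta$ in the $C^1$ norm on the ball of radius $R$, and put

$$w=M^{1/2}\,\frac{(1-\theta^2,\ 2\theta)}{1+\theta^2}.$$

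If the approximation is close enough, the Lipschitz constant of $w$ on $O_1$ is as small as we please, while $\|w(v)-w(b)\|^2\ge M$ for $v\in V\setminus O$ and $b\in S$. The function

$$H_a(v)=h_a(v)-\tau(v)\|w(v)-w(s(a))\|^2$$

is then at least $\frac12\mu\|v-s(a)\|^2$ on $O_1$, at least $h_a(v)$ on $O\setminus O_1$, and at least $1$ on $V\setminus O$. Hence $H_a(v)\ge\mu'\|v-s(a)\|^2$ on all of $V$, with $\mu'>0$ independent of $a$. For small $\varepsilon$, a bound of this kind survives subtraction of $\varepsilon(\xi(v)-\xi(s(a)))^2$.

Finally, replace $V$ by the graph of $w$ over $V$. This is again an algebraic subset of a sphere centred at the origin. Nonsingular points remain nonsingular, distances change by a bounded factor, and $H_a$ becomes a polynomial. Lemma 3, applied to the closure of the resulting family of pairs, gives (3.2), where $\xi$ and $w$ are composed with $s$.

To obtain (3.1) for a nondifferentiable objective, we treat the values of the roots as independent variables $\rho_j$. Fix a number $L>1$ such that $L>1+r_j(x)$ for all $j$ and all $x\in X$.

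**LEMMA 5.** *Assume Condition 1. There exist $\mu>0$ and an open semialgebraic neighbourhood $X'$ of $X$ such that*

$$G_a(x,\rho,m)\equiv D_f(a,x)+\sum_j\frac{\|A_j(x)-\rho_j\omega_j(a)\|^2}{2m_j}\ \ge\ 2\mu\big(\|x-a\|^2+\|\rho-r(a)\|^2\big)$$

*whenever $a\in X$, $x\in X'$, $|\rho_j|<L$ and $0<m_j\le L$.*

**PROOF.** Take $X'$ bounded and convex, with closure in the neighbourhood given by Condition 1. It suffices to treat $m_j=L$. Then $G_a$ is convex in $(x,\rho)$, and it vanishes together with its gradient at $(a,r(a))$.

Suppose that its Hessian form there vanishes on $(d,\dot\rho)$. Then $d^T\nabla^2f(a)d=0$, and $A_j'd=\dot\rho_j\omega_j(a)$ for all $j$. The latter gives $d^T\nabla^2r_j(a)d=0$ for $j\notin K(a)$. So $d=0$ by Condition 1, and then $\dot\rho=0$.

This argument applies to every choice of $a\in X$ and of unit vectors $\omega_j$ with $A_j(a)=r_j(a)\omega_j$. These choices form a compact set. The inequality therefore holds, with one $\mu$, on balls of a fixed radius about the points $(a,r(a))$. Convexity extends it, with a smaller $\mu$, to the stated bounded region.

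By (2.1), for any positive numbers $m_j$,

$$D(a,x)=G_a(x,r(x),m)+\tfrac12\sum_j\Big(r_j(x)-\frac{r_j(x)^2}{m_j}\Big)\|\Delta\omega_j\|^2. \tag{3.3}$$

The two upper bounds come from two choices of $m$.

**THEOREM 1.** *Assume Condition 1. Then $p^*\le\kappa+1$. More precisely, (P) has a quadratic reformulation with $\kappa$ roots of rank at most $l$ and one root of rank two.*

**PROOF.** We first distribute the indices among $\kappa$ classes, in a way that depends on $x$. By compactness there is $\eta\in(0,1]$ such that, at each $x\in X$, at most $\kappa$ indices satisfy $r_j(x)\le p\eta$. Whenever $r_j(x)\le\eta$, put

$$c_j(x)=\big|\{i\le j:\ r_i(x)\le j\eta\}\big|\in\{1,\dots,\kappa\}.$$

Let $X_{jc}=\{x\in X: r_j(x)\le\eta,\ c_j(x)=c\}$, with indicator function $\chi_{jc}$.

Choose $\ell>0$ so that every $r_i$ changes by at most $\eta$ over a distance $2\ell$. Suppose that $j<j'$, $x\in X_{jc}$, $x'\in X_{j'c'}$ and $\|x-x'\|\le2\ell$. Every index counted in $c_j(x)$ is also counted in $c_{j'}(x')$, and so is $j'$. Thus $c'>c$.

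For fixed $c$, the open $\ell$-neighbourhoods of $X_{1c},\dots,X_{pc}$ in $X$ are therefore disjoint. Define $w_c=\omega_j$ on the $j$th of them, and let $w_c$ be any unit vector elsewhere.

For $0<\delta\le\eta$, put

$$m_j(x)=\max(\delta,r_j(x)),\qquad t_j=r_j-r_j^2/m_j,\qquad \tau_c=\tfrac12\sum_j\chi_{jc}t_j .$$

Then $0\le t_j\le\delta$, and $t_j=0$ where $r_j\ge\delta$. Since $w_c$ and $\omega_j$ are unit vectors that agree on $X_{jc}$,

$$\tfrac12\sum_jt_j(x)\|\Delta\omega_j\|^2=\sum_{c=1}^\kappa\tau_c(x)\|\Delta w_c\|^2+T(a,x), \tag{3.4}$$

where

$$T(a,x)=\sum_{j,c}\big[w_c(a)-\omega_j(a)\big]^T\big[\chi_{jc}(x)t_j(x)\omega_j(x)\big].$$

In each summand, the first factor has norm at most $2$ and vanishes on the $\ell$-neighbourhood of $X_{jc}$. The second has norm at most $\delta$ and vanishes outside $X_{jc}$. These sets do not depend on $\delta$. With $\mu$ from Lemma 5, Lemma 2(c) allows us to fix $\delta$ so small that

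$$\mu\|x-a\|^2+T\in\mathcal C. \tag{3.5}$$

Now let $s(x)=(x,r(x),m(x))$ and $O=X'\times(-L,L)^p\times(0,L)^p$. Define

$$h_a(x,\rho,m)=G_a(x,\rho,m)-\mu\|x-a\|^2-\mu\|\rho-r(a)\|^2+\mu\|m-m(a)\|^2 .$$

This is a bounded family in a finite-dimensional space of Nash functions on $O$, and it satisfies (3.1) by Lemma 5. Lemma 4, with $t=1$, shows that $h_a(s(x))$ is a root term of rank two plus an element of $\mathcal C$. By (3.3) and (3.4),

$$D=\sum_{c=1}^\kappa\tau_c(x)\|\Delta w_c\|^2+h_a(s(x))+\mu\big(\|\Delta r\|^2-\|\Delta m\|^2\big)+\big(\mu\|x-a\|^2+T\big).$$

The third term is in $\mathcal C$ by Lemma 2(a), because $m_j=\delta+(r_j-\delta)_+$. The fourth is in $\mathcal C$ by (3.5). Lemma 1 completes the proof.

If the roots vanish one at a time and at isolated points, the extra root can be absorbed.

**THEOREM 2.** *Assume Condition 1. If $\kappa=1$, and $K(x)$ is empty for all but finitely many $x\in X$, then (P) has a quadratic reformulation with a single root.*

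**PROOF.** Let $s(x)=(x,r(x))$, and consider the rational functions

$$t(\rho)=\Big(1+\sum_i\rho_i^{-1}\Big)^{-1},\qquad m_j(\rho)=\rho_j+\Big(1+\sum_{i\ne j}\rho_i^{-1}\Big)^{-1}.$$

At most one $\rho_i$ vanishes at any point of $S=s(X)$. Clearing fractions therefore shows that these functions are regular near $S$, with $0<m_j<L$ there. Also $t\ge0$ on $S$, with finitely many zeros, and $\rho_j-\rho_j^2/m_j=t$ for every $j$.

Put $h_a(x,\rho)=G_a(x,\rho,m(\rho))$ and $\omega=(\omega_1,\dots,\omega_p)$. Then (3.3) reads

$$D=h_a(s(x))+\tfrac12\,t(r(x))\|\Delta\omega\|^2 .$$

Apply Lemmas 5 and 4, and write $\tau=t\circ r-\xi^2\ge0$. It follows that $D$ is an element of $\mathcal C$ plus

$$\tau(x)\big(\|\Delta w\|^2+\tfrac12\|\Delta\omega\|^2\big)+\Big[\tfrac12\xi(x)^2\|\Delta\omega\|^2+\varepsilon(\Delta\xi)^2\Big].$$

The first part is one root term, since $(w,2^{-1/2}\omega)$ has constant length. For the second, note that

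$$\xi(x)\Delta\omega=\Delta(\xi\omega)-\omega(a)\Delta\xi .$$

The bracket is thus a quadratic form in $(\Delta(\xi\omega),\Delta\xi)$. Its matrix is positive definite for every value of $\omega(a)$ and depends continuously on that bounded vector. So the bracket is in $\mathcal C$ by Lemma 2(b), and Lemma 1 applies.

Lemma 4 also has a consequence for convex sets.

**COROLLARY 1.** *Let $\Omega\subset\mathbb R^k$, $k\ge2$, be a convex body whose boundary is a Nash hypersurface of strictly positive curvature. Then $\Omega$ is a projection of a set defined by finitely many affine or convex quadratic inequalities and one inequality $(z_1^2+z_2^2)^{1/2}\le z_0$.*

**PROOF.** Let $S=\partial\Omega$, with outer unit normal $n(a)$. The signed distance $\psi$ from $S$, negative inside $\Omega$, is convex and is Nash near $S$. For $a\in S$, the function

$$h_a(v)=\psi(v)+\psi(v)^2-n(a)^T(v-a)$$

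is nonnegative, vanishes only at $a$, and has a positive definite Hessian there. By compactness, (3.1) holds on a neighbourhood of $S$, with $s$ the identity on $S$. Lemma 4 with $t=1$ writes $n(a)^T(a-x)$, on $S\times S$, as a root term of rank two plus an element of $\mathcal C$.

Repeat the construction of Lemma 1, with a coordinate $z_0=\|z\|$ in place of $\phi$, and impose $\|z\|\le z_0$. The projection of the resulting convex set contains $S$ and lies in every supporting half-space of $\Omega$. It therefore equals $\Omega$.

We turn to lower bounds. The next lemma rests on the classical observation that a real fibre of a real algebraic map contains its nonreal points in conjugate pairs.

**LEMMA 6.** *Let $\varphi>\psi$ be Nash functions on an open interval $I$. Suppose that every polynomial vanishing on the graph of $\varphi$ vanishes on that of $\psi$. Then there is no representation*

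$$\varphi(a)=\min\{\tilde f(\zeta):\ \tilde g(\zeta)\ge0,\ \theta(\zeta)=a\}\qquad(a\in I)$$

*with $\theta$ affine and with $\tilde f$ and the $-\tilde g_i$ convex polynomials.*

**PROOF.** Suppose there is one, and work in the affine hull of the feasible set. By convexity of the optimal value, an optimal $\zeta(a)$ minimizes $\tilde f-\varphi'(a)\theta$ on that set. By (KT) there are $\lambda_i(a)\ge0$, with $\lambda_i(a)\tilde g_i(\zeta(a))=0$, such that

$$\Phi_a\equiv\tilde f-\sum_i\lambda_i(a)\tilde g_i-\varphi(a)-\varphi'(a)(\theta-a)\ge0$$

everywhere. Choose $\zeta$ and $\lambda$ semialgebraically. After shrinking $I$, the map $\zeta$ is Nash and $Q=\{i:\lambda_i(a)>0\}$ is constant.

Let $N$ be the space of translations that leave $\theta$, $\tilde f$ and the $\tilde g_i$, $i\in Q$, invariant. Replace $\zeta(a)$ by its projection on $N^\perp$, which does not change the values of these functions.

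Let $W$ and $Y$ be the complex Zariski closures of $\zeta(I)$ and of the graph of $\varphi$. Both are irreducible curves defined over $\mathbb R$, and the $\tilde g_i$, $i\in Q$, vanish on $W$. Under the nonconstant map $(\theta,\tilde f):W\to Y$, all but finitely many points have the same finite number $n$ of preimages.

If $\zeta'\in W$ is real and $\theta(\zeta')=a$, then $\tilde f(\zeta')-\varphi(a)=\Phi_a(\zeta')\ge0$. Hence the points $(a,\psi(a))\in Y$ have no real preimage, and $n$ is even.

If $\zeta'$ is a real preimage of $(a,\varphi(a))$, then $\Phi_a$ vanishes on the segment from $\zeta(a)$ to $\zeta'$. So $\tilde f$ and the $\tilde g_i$, $i\in Q$, are affine on it, with equal values at its ends. By (L), $\zeta'-\zeta(a)\in N\cap N^\perp=\{0\}$. There is thus exactly one real preimage, and $n$ is odd. This is a contradiction.

**THEOREM 3.** *Assume Condition 2 at $\bar x$.*

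**(a)** *In every reformulation, at least $|K(\bar x)|$ roots vanish at each point $(\bar x,\bar y)$ that attains the minimum over $y$. Hence $p^*\ge|K(\bar x)|$.*

**(b)** *Suppose also that $f$ is a polynomial, and that there is a direction $d$, with $A_i'd=0$ for all $i\in K(\bar x)$, such that some $r_j(\bar x+\theta d)$ is not affine near $\theta=0$. Then $p^*\ge|K(\bar x)|+1$.*

**PROOF.** (a) Let $n=|K(\bar x)|$, which we may assume positive, and suppose that $n'$ roots vanish at $(\bar x,\bar y)$. A vector $u$ lies in $\partial F(\bar x)$ exactly when $(\bar x,\bar y)$ minimizes $\tilde F-u^Tx$ on the feasible set of (R). Equivalently, $(u,0)$ lies in the sum of $\partial\tilde F(\bar x,\bar y)$ and the normal cone, which is polyhedral by (KT). So $\partial F(\bar x)$ is a projection of a set

$$Z=\{(u,w_1,\dots,w_{n'})\in\Pi:\ \|w_c\|^2\le1\text{ for all }c\},$$

where $\Pi$ is a polyhedron.

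By Condition 2, $\partial F(\bar x)$ is a translate of a sum of $n$ ellipsoids, each of dimension at least two, in independent subspaces. Hence an affine map $\pi$ takes $Z$ onto the product of $n$ unit discs in $\mathbb R^{2n}$.

Choose a preimage in $Z$ for each point of the torus $(S^1)^n$. Finitely many hyperplanes cannot cover the torus. So for some face $\Pi_0$ of $\Pi$, the points whose chosen preimages lie in the relative interior of $\Pi_0$ affinely span $\mathbb R^{2n}$. Let $\zeta$ be one such preimage, and let $H$ be the affine hull of $Z\cap\Pi_0$.

By (KT), the normal cone of $Z\cap\Pi_0$ at $\zeta$, taken within $H$, has at most $n'$ generators. It contains the pullback of the $n$-dimensional normal cone of the product of discs at $\pi(\zeta)$. The pullback is injective because $\pi(H)=\mathbb R^{2n}$. Thus $n\le n'$.

(b) Suppose that a reformulation has exactly $|K(\bar x)|$ roots. For small $|\theta|$, Condition 2 holds at $\bar x+\theta d$ with the same index set. By (a), all the roots vanish at the corresponding optimal points. Add linear equations that make them vanish and confine $x$ to the line. This represents $\varphi(\theta)=F(\bar x+\theta d)$ in the form considered in Lemma 6.

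Each $r_j(\bar x+\theta d)$ is either affine near $0$, or the square root of a quadratic with one simple zero in the upper half-plane. Continue $\varphi$ analytically round a loop that encloses these zeros once and none of their conjugates. Every root of the second kind changes sign, and by hypothesis there is at least one. The result is a real Nash function $\psi<\varphi$ that satisfies every polynomial relation satisfied by $\varphi$. This contradicts Lemma 6.

**COROLLARY 2.** *Assume Condition 1, and Condition 2 at a point with $|K(\bar x)|=\kappa$. Then $p^*$ is $\kappa$ or $\kappa+1$. It is $\kappa+1$ if the hypothesis of Theorem 3(b) holds at that point.*

**REMARK.** The upper bounds use only quadratic constraints, while the lower bounds allow convex polynomials of any degree. No bound is claimed on the number of new variables or constraints. Nor do the results decide between $\kappa$ and $\kappa+1$ in every case.

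The closest earlier work concerns lifted descriptions of smooth convex sets. Helton and Nie [7] obtained semidefinite lifts under curvature assumptions. Scheiderer [12, Theorem 1.2] proved that the bodies of Corollary 1 have second-order cone lifts, with no restriction on the number of cones. He passes to an Artin–Mazur cover and writes the tangent functions as weighted sums of squared differences, and that starting point is borrowed here. His weights depend on both points. Lemma 4 makes all weights but one depend on $a$ alone, so that Corollary 1 replaces all cones but one by convex quadratic inequalities. Theorems 1 and 2 also cover points of nondifferentiability.

Known obstructions to conic lifts, such as Fawzi's [4] and those surveyed in [5], concern the existence or total size of a lift. They do not separate roots from polynomial constraints. Roots can be removed approximately by the polyhedral construction of Ben-Tal and Nemirovski [1]. The number $p^*$ does not appear to have been studied before.

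Example (A) carries out the main device by hand. Examples (B) and (C) show that finiteness matters in Theorem 2. Example (D) shows that both values in Corollary 2 occur, and (E) shows that the curvature hypothesis cannot be omitted. Constant terms under a root are put in the form (P) by a variable fixed at $1$.

**Example (A)** Let $F(x)=x^3$ on $[1,2]$, so that $D=(x-a)^2(x+2a)$. Take

$$w=\frac{(1-x^2,\,2x)}{1+x^2},\qquad t=\tfrac12(x-1)(2-x)(1+x^2).$$

With $\beta=2/(1+a^2)\in[2/5,1]$,

$$D-t(x)\|\Delta w\|^2=(x-a)^2\big[\beta x^2+(1-3\beta)x+2a+2\beta\big].$$

The discriminant $1-6\beta+\beta^2-8a\beta$ is negative. The right side is therefore a positive definite form in $x-a$ and $x^2-a^2$, with coefficients continuous in $a$. Lemmas 2(b) and 1 give a reformulation with one root of rank two. The weight $t$ is nonnegative on $[1,2]$ and negative outside it.

**Example (B)** Let $F(x)=\sum_j\beta_j\|x-b_j\|$, with $\beta_j>0$ and with distinct sites $b_j\in\mathbb R^k$ that are not all collinear. This is the Fermat–Weber objective. For $x\ne b_j$, the Hessian of the $j$th term has kernel spanned by $x-b_j$, so Condition 1 holds. Theorem 2 gives $p^*\le1$, as does Theorem 1 if $X$ contains no site. Theorem 3(b), at an interior point that is not a site, gives $p^*=1$.

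**Example (C)** In $\mathbb R^3$, let $F(x)$ be $\|x\|^2$ plus the sum of the distances to $p\ge2$ pairwise skew lines, the first of which meets the interior of $X$. Here $\kappa=1$. The distance to the second line is not affine along the first, so $p^*=2$ by Corollary 2.

**Example (D)** Let $F_0$ be the objective of (B) on a rectangle $X_0$ with a site in its interior, and let $\kappa\ge1$. For $F=F_0(x^1)+\dots+F_0(x^\kappa)$ on $X_0^\kappa$, Example (B) and Theorem 3(a) give $p^*=\kappa$. Adding $(1+x_0^2)^{1/2}$, with a new variable $x_0\in[0,1]$, leaves $\kappa$ unchanged and gives $p^*=\kappa+1$ by Corollary 2.

**Example (E)** Let $F(x)=\sum_{j=1}^p(x_{2j-1}^2+x_{2j}^2)^{1/2}$ on $[1,2]^{2p}$. Then $\kappa=0$, but $p^*=p$.

To see this, suppose that a reformulation has $\tilde p<p$, and work in the affine hull of its feasible set. The gradients $u$ of $F$ at interior points fill an open part of $(S^1)^p$. For each such $u$, choose multipliers for the problem of minimizing $\tilde F-u^Tx$. For some index set $Q$, the vectors $u$ whose multipliers have support $Q$ lie in no hyperplane.

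For one of these $u$, the minimizers form a convex set whose projection on the $x$-space has dimension at least $p$. On this set the $\tilde g_i$, $i\in Q$, vanish, while $\tilde f$ and each root are affine. The vector whose length is a given root therefore stays on a ray. Since $\tilde p<p$, the set has a direction $d$, with nonzero $x$-part $d_x$, along which all these vectors are constant.

By (L), the Lagrangian of every $u$ with multiplier support $Q$ is affine along $d$. Being bounded below, it is constant along $d$. So $u^Td_x$ equals the slope of $\tilde f$ along $d$ for all these $u$, contrary to the choice of $Q$.

Adding $\varepsilon\|x\|^2$ to this objective, for any $\varepsilon>0$, restores Condition 1. By Corollary 2, $p^*$ then falls from $p$ to $1$.

## References

[1] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.* 26 (2001), 193–205.

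[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[3] B. D. Craven, B. Mond and J. Parida, "On a complementarity problem associated with nondifferentiable programming," *J. Austral. Math. Soc. Ser. B* (1984).

[4] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Math. Programming* 175 (2019), 109–118.

[5] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas, "Lifting for simplicity: concise descriptions of convex sets," *SIAM Rev.* 64 (2022), 866–918.

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.* 38 (2013), 248–264.

[7] J. W. Helton and J. Nie, "Semidefinite representation of convex sets," *Math. Programming* 122 (2010), 21–64.

[8] M. Marshall, *Positive polynomials and sums of squares* (Amer. Math. Soc., Providence, 2008).

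[9] B. Mond, "A class of nondifferentiable mathematical programming problems," *J. Math. Anal. Appl.* 46 (1974), 169–174.

[10] R. T. Rockafellar, *Convex analysis* (Princeton University Press, 1970).

[11] C. Scheiderer, "Sums of squares on real algebraic curves," *Math. Z.* 245 (2003), 725–760.

[12] C. Scheiderer, "Smooth hyperbolicity cones are second-order cone representable," arXiv:2509.17121 (2025).

[13] S. M. Sinha, "Stochastic programming," Research Report No. 22, Operations Research Center, University of California, Berkeley (1963).

[14] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.* 43 (1991), 441–466.
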